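# On the exact range of continuation in maximum entropy bivariate spline approximation of densely sampled noisy data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the maximum entropy weighted least-squares fit of a bivariate spline, obtained by lowering the prescribed mean squared error continuously from its ordinary least-squares value. Amodio, Brugnano and Iavernaro proved that a solution branch exists, and that the associated Gauss–Seidel iteration converges locally, on an interval of unspecified length. We determine this length asymptotically for random data. The spline has fixed degree $d\ge1$ and $L\times L$ uniform cells, each containing $N$ gridded samples in $\mathbb R^s$. The data are values of a spline of the same space plus independent errors, drawn from a fixed finite mixture of centred isotropic Gaussians. We let $L\to\infty$ and $N/\log L\to\infty$.

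There is a sharp threshold $E_*=C(\log L/N)^{2/(s+4)}$. For each fixed $\eta\in(0,1/2)$, with probability tending to one, the branch exists and the iteration converges locally down to the error $(1+\eta)E_*$, while no continuous branch, stable or not, reaches $(1-\eta)E_*$. The constant $C$ is expressed through the noise density and the best constants in two $L^2$–$L^4$ inequalities for splines.

## 1. Introduction

Weighted least squares is a standard tool for fitting splines to data of uneven quality. In the Maximum Entropy Weighted Least Squares (MEWLS) method, the weights form a probability distribution whose entropy is maximized subject to a prescribed value $E$ of the weighted mean squared error. The method was introduced for polynomials in [9], and extended to spline curves in [4] and to bivariate splines in [1].

The stationarity conditions are nonlinear and may have several solutions. One of them is selected by continuation: starting from the Ordinary Least Squares (OLS) fit, whose error is $E_{\rm uw}$, the parameter $E$ is gradually lowered. Theorem 1 of [1] justifies this procedure on some interval $(E_{\rm uw}-\delta,E_{\rm uw})$, for scalar data whose OLS residuals do not all have the same modulus. It gives no estimate of $\delta$, whereas the experiments in [1] use reduction factors $E_{\rm uw}/E$ as large as $1000$. We know of no later estimate.

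In this work, we find the largest possible $\delta$ for splines with many cells, densely sampled with Gaussian or Gaussian-mixture noise. The local theorem extends down to an explicit value $E_*$, up to a factor $1+o(1)$, and it extends no further. The limitation is a property of the solution set, so it applies to every method that follows a solution continuously in $E$.

A related framework is kernel estimation of modes. For a fixed Lagrange multiplier, MEWLS has the stationarity equations of regression with the Welsch loss [10], and the continuation is a form of graduated non-convexity [2]. If a single constant is fitted to $m$ scalar data, the solutions are the critical points of a Gaussian kernel density estimate. Mammen, Marron and Fisher [11] showed that the bandwidth at which spurious modes appear has order $m^{-1/5}$. Uniform estimates of kernel derivatives are also standard in modal regression [5]. These results suggest the order of magnitude at which convexity is lost.

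Loss of convexity, however, need not end a branch. In the scalar problem just mentioned, the number of modes never decreases when the bandwidth is lowered [12]. The lower bound therefore requires an actual obstruction, which must be no less likely, on a logarithmic scale, than the loss of convexity itself. We construct a local noise pattern that forces the solutions onto an S-shaped curve, and show that it occurs somewhere in the data. An $L^4$ constant arises in a similar way for the lowest eigenvalue of a Schrödinger operator with white noise potential [6]. From that subject we also borrow the idea of localizing a quadratic form [7].

Section 2 describes the model and the threshold. Section 3 states and proves the main theorem. Section 4 works out some consequences, and Section 5 contains concluding remarks.

## 2. The maximum entropy branch for noisy bivariate spline data

Fix integers $d\ge1$ and $s\ge1$. We rescale the parameter domain to $\Omega=[0,L]^2$ and use the integer knots, with the end knots repeated $d+1$ times. Let $B_j$, $j\in\{1,\dots,L+d\}^2$, be the tensor-product B-splines of degree $d$ in each variable, and let $\mathcal S$ be their span. A *cell* is a unit square of the knot grid. Each cell is divided into $N=q^2$ equal squares, whose centres are the sites $z_1,\dots,z_m$, with $m=NL^2$.

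Let $\gamma_t$ be the centred Gaussian density on $\mathbb R^s$ with covariance $tI$. The data are
$$
Q_i=S_0(z_i)+\xi_i,\qquad S_0\in\mathcal S^s,
$$
where the $\xi_i$ are independent with density $p=\sum_l\pi_l\gamma_{\sigma_l^2}$. This is a fixed finite mixture with $\pi_l,\sigma_l>0$. Components of large variance represent outliers.

For $S\in\mathcal S^s$, put $r_i=S(z_i)-Q_i$. The MEWLS system of [1] is
$$
\sum_i w_iB_j(z_i)r_i=0\quad\forall j,\qquad
\sum_i w_i|r_i|^2=E,\qquad
w_i=\frac{e^{-\mu|r_i|^2}}{\sum_{i'} e^{-\mu|r_{i'}|^2}}. \tag{1}
$$
The Gauss–Seidel iteration solves these three groups of equations in turn, for $S$, $\mu$ and $w$. A *branch on* $[E_1,E_{\rm uw}]$ is a continuous map $E\mapsto(S,\mu,w)$ that solves (1) and equals the OLS solution, with $\mu=0$, at $E=E_{\rm uw}$. No smoothness or stability is required.

### 2.1. The threshold

Let $\Omega_2=\mathbb R^2$ and $\Omega_1=\mathbb R\times[0,\infty)$, with integer knots and, on $\Omega_1$, a boundary knot of multiplicity $d+1$. Define
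$$
\Lambda_k=\sup_\varphi\frac{\int_{\Omega_k}\varphi^4}{\big(\int_{\Omega_k}\varphi^2\big)^2},\qquad
\Gamma=\max\{\Lambda_1,\,2\Lambda_2\},
$$
where $\varphi\neq0$ ranges over the finite linear combinations of B-splines on $\Omega_k$. Expansion in Legendre polynomials gives, on each cell $\Delta$,
$$
\sup_\Delta\varphi^2\le(d+1)^4\int_\Delta\varphi^2. \tag{2}
$$
Hence $\Lambda_k\le(d+1)^4$. Set
$$
p_0=p(0),\qquad \beta=-\partial_1^2p(0),\qquad
R=\int(\partial_1^2\gamma_1)^2=\tfrac34(4\pi)^{-s/2},\qquad v=\frac{Rp_0}{\beta^2}.
$$
The threshold is
$$
E_*=s\,h_*^2,\qquad h_*^{\,s+4}=2v\,\Gamma\,\frac{\log L}{N}. \tag{3}
$$
All limits are taken as $L\to\infty$ and $N/\log L\to\infty$, so that $h_*\to0$. The letters $c,C$ denote positive constants independent of $L$, $N$ and $S_0$.

### 2.2. A normalized form of the equations

For fixed $S$, the derivative of $\sum_iw_i|r_i|^2$ with respect to $\mu$ is $-\Theta$, where $\Theta$ is the variance of $|r_i|^2$ under $w$. Thus $\mu\le0$ implies $E\ge E_{\rm uw}$, and every branch has $\mu>0$ for $E<E_{\rm uw}$.

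Write $\mu=1/(2h^2)$ with $h\in(0,\infty]$, and $X=S-S_0$, so that $r_i=X(z_i)-\xi_i$. We denote the weighted error by $\mathcal E(X,h)$. It is nondecreasing in $h$. Define
$$
\psi_h(r)=\frac{r\,e^{-\mu|r|^2}}{\kappa(h)},\qquad
\kappa(h)=\sum_l\pi_l(1+2\mu\sigma_l^2)^{-1-s/2}.
$$
For finite $h$, this equals $-\nabla\gamma_{h^2}(r)/\beta(h)$, where $\beta(h)=-\partial_1^2(p*\gamma_{h^2})(0)$ tends to $\beta$ as $h\to0$. The first group of equations in (1) becomes
$$
\frac1N\sum_iB_j(z_i)\,\psi_h(r_i)=0\quad\forall j. \tag{4}
$$
The mean $\bar\psi_h(x)=\mathbb E\psi_h(x-\xi)$ is $x$ times a convex combination of the functions $\exp(-|x|^2/(2\sigma_l^2+2h^2))$. Therefore, uniformly in $h$,
$$
|\bar\psi_h(x)-x|\le C|x|^3,\qquad \|\bar\psi_h'(x)-I\|\le C|x|^2, \tag{5}
$$
where a prime denotes the Jacobian matrix. Expectations always refer to deterministic $X$ and $h$. Our estimates will be uniform in these arguments, and so can be evaluated at data-dependent values.

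We use two standard facts about splines.

- The $L^2$ and $L^\infty$ norms of a spline are uniformly equivalent to the $\ell^2$ and $\ell^\infty$ norms of its coefficients. Also, $N^{-1}\sum_i\varphi(z_i)^2=(1+o(1))\int\varphi^2$ uniformly on $\mathcal S$. Both statements follow cell by cell from finite dimensionality.
- Consequently, the discrete Gram matrix $N^{-1}\sum_iB_j(z_i)B_{j'}(z_i)$ and the continuous Gram matrices on $\Omega_k$ are banded, with spectra in a fixed compact subset of $(0,\infty)$. The entries of their inverses decay exponentially with $|j-j'|$, by the polynomial approximation argument of [8]. In particular, these inverses are uniformly bounded on $\ell^\infty$.

## 3. Theoretical results

**Theorem 1.** *Consider the model of Section 2, with $d\ge1$, $s\ge1$ and $p$ fixed. Let $L\to\infty$ and $N/\log L\to\infty$, and fix $\eta\in(0,1/2)$. With probability tending to one:*

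*(a) there is exactly one branch on $[(1+\eta)E_*,E_{\rm uw}]$; it is smooth, and the Gauss–Seidel iteration is locally convergent at each of its points;*

*(b) there is no branch on $[(1-\eta)E_*,E_{\rm uw}]$.*

We first confine all branches to a small ball. We then prove (a) through a sharp convexity estimate. Finally, we construct the obstruction needed for (b) and show that it occurs in the data.

### 3.1. Uniform estimates and confinement

Call $P$ a *test polynomial* on a cell $\Delta$ if it has degree at most $3d$ in each variable and $\sup_\Delta|P|\le1$. For a Schwartz function $g$ on $\mathbb R^s$, put
$$
Z_g(\Delta,X,h)=\sup_P\frac1{Nh^{s+2}}\Big|\sum_{z_i\in\Delta}P(z_i)\big(g(r_i/h)-\mathbb Eg(r_i/h)\big)\Big|.
$$

**Lemma 1.** *Suppose only that the $\xi_i$ are independent with densities bounded by $2p_0$. There is $c>0$, depending on $g,d,s,p$, such that, for all $A\ge1$, $h_1\in(0,1]$ and $0<t\le c/h_1^2$,*
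$$
\mathbb P\Big(\sup\big\{Z_g(\Delta,X,h):\ h_1\le h\le2h_1,\ \sup_\Delta|X|\le Ah_1\big\}>t\Big)\le C_A\,e^{-ct^2Nh_1^{s+4}}.
$$

*Proof.* It suffices to treat each $P$ in a fixed basis. Use as parameters $h/h_1$ and the coordinates of $X|_\Delta/h_1$ in a fixed polynomial basis. Their range is covered by a number of unit cubes that depends on $A$ but not on $N$ or $h_1$. Let $n_0$ be the number of parameters, and let $\Phi$ be the centred sum in the definition of $Z_g$.

On a unit cube, the inequality $\sup|f|\le\int|f|+\int|f'|$, applied in each variable, gives
$$
\sup|\Phi|\le\sum_{I\subseteq\{1,\dots,n_0\}}\int|\partial_I\Phi|.
$$
Before centring, each summand of $\partial_I\Phi$ is a combination of finitely many fixed Schwartz functions of $r_i/h$, with coefficients bounded independently of the cube. It is therefore bounded by $C$ and has second moment at most $Ch_1^s$. Hence $\mathbb Ee^{\lambda\partial_I\Phi}\le e^{C\lambda^2Nh_1^s}$ for $|\lambda|\le1$. Jensen's inequality now yields
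$$
\mathbb E\exp\big(2^{-n_0}\lambda\sup|\Phi|\big)\le2e^{C\lambda^2Nh_1^s},\qquad 0\le\lambda\le1.
$$
Apply Markov's inequality with $\lambda$ equal to a small constant times $th_1^2$, and sum over the cubes. ∎

For $A\ge1$, let $\mathfrak B=\{X\in\mathcal S^s:\|X\|_\infty\le2Ah_*\}$.

**Lemma 2.** *There is a constant $K$, independent of $A$, such that the following holds with probability tending to one, for all cells $\Delta$, test polynomials $P$ and $X\in\mathfrak B$. If $g$ is a derivative of $\gamma_1$ of order at most three, multiplied by a monomial of degree at most two, then*
$$
Z_g(\Delta,X,h)\le Kh_*/h,\qquad h_*/2\le h\le1. \tag{6}
$$
*Moreover, for $h_*/2\le h\le\infty$,*
$$
\Big|\frac1N\sum_{z_i\in\Delta}P(z_i)\big(\psi_h(r_i)-\mathbb E\psi_h(r_i)\big)\Big|\le Kh_*, \tag{7}
$$
$$
\Big\|\frac1N\sum_{z_i\in\Delta}P(z_i)\big(\psi_h'(r_i)-\mathbb E\psi_h'(r_i)\big)\Big\|\le \frac{Kh_*}{\min(h,1)}. \tag{8}
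$$

*Proof.* Apply Lemma 1 with $h_1=2^{n-1}h_*\le1$, $n=0,1,\dots$, and $t=Kh_*/(2h_1)$. By (3), the failure probability is at most $C_AL^{-3\cdot2^n}$ if $K$ is large. Summing over $n$ and the $L^2$ cells proves (6). Since $\psi_h=-\nabla\gamma_{h^2}/\beta(h)$, we also obtain (7) and (8) for $h\le1$, after enlarging $K$.

For $h\ge1$, repeat the proof of Lemma 1 with parameters $1/h\in[0,1]$ and the coordinates of $X|_\Delta$. The required derivatives contain at most one differentiation in $1/h$, and are bounded by $C(1+|\xi_i|^2)$. This variable has a finite exponential moment, so the centred summands have moment generating functions at most $e^{C\lambda^2}$ for $|\lambda|\le c$. A deviation larger than $h_*$ thus has probability at most $Ce^{-cNh_*^2}$. This is $o(L^{-2})$, because $Nh_*^2/\log L\to\infty$. ∎

**Lemma 3.** *For a suitable fixed $A$, on the event of Lemma 2 and for large $L$:*

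*(i) the OLS solution, and every solution $X\in\mathfrak B$ of (4) with $h\ge h_*/2$, satisfy $\|X\|_\infty\le Ah_*$;*

*(ii) $\mathcal E(X,h)=(1+o(1))sh^2$, uniformly for $X\in\mathfrak B$ and $h_*/2\le h\le2h_*$;*

*(iii) a branch on $[E_1,E_{\rm uw}]$ with $E_1\ge E_*/2$ stays in $\mathfrak B$, and satisfies $sh^2=(1+o(1))E$ uniformly for $E\le2E_*$.*

*Proof.* By (4), (5) and (7), the quantities $N^{-1}\sum_iB_j(z_i)X(z_i)$ are at most $C(Kh_*+A^3h_*^3)$ in modulus. Inverting the Gram matrix gives $\|X\|_\infty\le C_0(Kh_*+A^3h_*^3)$, with $C_0$ independent of $A$. For OLS, the same bound follows from (7) with $X=0$ and $h=\infty$. Taking $A=\max(1,2C_0K)$ proves (i).

By (6), on each cell,
$$
\frac1{Nh^s}\sum_{z_i\in\Delta}g(r_i/h)=p_0\int g+o(1)
$$
for $g=\gamma_1$ and for $g=|y|^2\gamma_1$. Summing over the cells and taking the quotient proves (ii).

A branch starts inside $\mathfrak B$, with $h=\infty$. By (i), it cannot reach the boundary of $\mathfrak B$ while $h\ge h_*/2$. By (ii), it cannot reach $h=h_*/2$ within $\mathfrak B$, since there $E=(1/4+o(1))E_*$. Finally, $h\ge2h_*$ implies $E\ge(4+o(1))E_*$ by monotonicity of $\mathcal E$. Thus (ii) applies whenever $E\le2E_*$. ∎

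We fix this $A$ from now on. The last step also shows that $E_{\rm uw}>3E_*$.

### 3.2. Continuation down to the threshold

The Jacobian of (4) with respect to $X$ is the quadratic form
$$
H(\varphi)=\frac1N\sum_i\varphi(z_i)^\top\psi_h'(r_i)\,\varphi(z_i),\qquad\varphi\in\mathcal S^s.
$$

**Lemma 4.** *For each $\eta_0>0$ there is $c>0$ such that, with probability tending to one, $H(\varphi)\ge c\int|\varphi|^2$ for all $\varphi\in\mathcal S^s$, $X\in\mathfrak B$ and $h\ge(1+\eta_0)h_*$.*

*Proof.* We work on the event of Lemma 2. By (5), $\mathbb EH(\varphi)=(1+o(1))\int|\varphi|^2$. Put $W=H-\mathbb EH$. By (8), there is a constant $K_0$ such that $|W(\varphi)|\le\frac12\int|\varphi|^2$ for $h\ge K_0h_*$. It remains to consider $(1+\eta_0)h_*\le h\le K_0h_*$. In this range, the matrix of $W$ in the B-spline basis is banded with bounded entries.

Choose $0<t_1<t_2<1$ with $t_1^2(1+\eta_0)^{s+4}>1$.

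*Localization.* Let $J$ range over the $\ell\times\ell$ squares of $\mathbb Z^2$. Let $\varphi_J$ retain only the coefficients of $\varphi$ with index in $J$. Two indices at distance at most $d$ belong together to $\ell^2(1-O(1/\ell))$ of these squares. Hence the form $W_2(\varphi)=W(\varphi)+t_2\int|\varphi|^2$ satisfies
$$
W_2(\varphi)\ge\frac1{\ell^2}\sum_JW_2(\varphi_J)-\frac C\ell\int|\varphi|^2,
$$
with $C$ independent of $\ell$. Fix $\ell$ so that $t_2+C/\ell<1$. It is enough to prove that $W_2\ge0$ on the splines with coefficients supported in a single square.

The squares that meet the index set are of three types:

- $O(L^2)$ interior squares, for which we set $\Lambda=\Lambda_2$;
- $O(L)$ squares involving boundary B-splines in exactly one variable, for which $\Lambda=\Lambda_1$;
- $O(1)$ corner squares, for which $\Lambda=(d+1)^4$.

In each case, $\int|\varphi|^2=1$ implies $\int|\varphi|^4\le\Lambda$. For vector-valued $\varphi$, this follows from the triangle inequality in $L^2$ applied to the squares of the components.

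*One triple $(\varphi,X,h)$.* Let $\int|\varphi|^2=1$. Since $p\le p_0$ and $\gamma_1$ is rotation invariant,
$$
\mathbb E\big(\varphi(z_i)^\top\psi_h'(r_i)\varphi(z_i)\big)^2\le\frac{Rp_0\,|\varphi(z_i)|^4}{\beta(h)^2h^{s+4}}.
$$
Thus $W(\varphi)$ has variance at most $V=(1+o(1))v\Lambda/(Nh^{s+4})$. Its independent centred summands are bounded by $M=C/(Nh^{s+2})=o(V)$. Bernstein's inequality [3] gives
$$
\mathbb P\big(W(\varphi)<-t_1\big)\le\exp\Big(-\frac{t_1^2}{2V+2Mt_1/3}\Big)
\le L^{-(1-o(1))\,t_1^2(1+\eta_0)^{s+4}\,\Gamma/\Lambda}.
$$
We have $\Gamma/\Lambda_2\ge2$ and $\Gamma/\Lambda_1\ge1$. For each of the three types, the product of this bound and the number of squares therefore tends to zero.

*All triples.* For a given square, $W(\varphi)$ depends on $\varphi$, on $h/h_*$, and on the restriction of $X/h_*$ to a bounded number of cells. These parameters range over a bounded set of fixed dimension. Differentiating $W$ and using (6) shows that it is Lipschitz in them, with a constant independent of $L$ and $N$. Choose a deterministic net of bounded cardinality, fine enough that $W$ changes by at most $t_2-t_1$ on passing to the nearest net point. A union bound over the squares and their nets completes the proof. ∎

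*Proof of Theorem 1(a).* Put $h_1^2=(1+\eta/2)h_*^2$ and $\mu_1=1/(2h_1^2)$. By Lemma 4, for each $\mu\in[0,\mu_1]$, system (4) has at most one solution in the convex set $\mathfrak B$.

The set of those $\mu$ for which a solution exists contains $0$ and is closed. It is relatively open by Lemma 3(i) and the implicit function theorem. We thus obtain a smooth curve $S(\mu)$ on $[0,\mu_1]$. By Lemma 3(ii), its error at $\mu_1$ is smaller than $(1+\eta)E_*$.

At a point of this curve, write $\varphi_i=\varphi(z_i)$ and define
$$
\mathcal A(\varphi)=\sum_iw_i|\varphi_i|^2,\qquad
\widetilde H(\varphi)=\mathcal A(\varphi)-2\mu\sum_iw_i(r_i\cdot\varphi_i)^2,\qquad
g(\varphi)=\sum_iw_i|r_i|^2\,r_i\cdot\varphi_i.
$$
We identify these forms with their matrices and coefficient vectors. The form $\widetilde H$ is a positive multiple of $H$, so it is positive definite.

Almost surely, $\Theta>0$ for every $S$. Indeed, the data for which some spline has all residual moduli equal form a set of dimension at most $s(L+d)^2+1+m(s-1)$, which is less than $ms$ for large $N$.

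Differentiating (1) along the curve gives
$$
\widetilde H\,\frac{dS}{d\mu}=g,\qquad
\frac{dE}{d\mu}=-\Theta-2\mu\,g^\top\widetilde H^{-1}g<0.
$$
The curve can therefore be parametrized smoothly by $E$, and it yields the required branch. By Lemma 3(iii), any branch on the same interval lies in $\mathfrak B$ and has $h>h_1$. It must coincide with this one.

Now regard one Gauss–Seidel sweep as a map from a spline to the next spline. A perturbation $\varphi$ of the current spline produces
$$
d\mu=-\frac{2\mu\,g(\varphi)}\Theta,\qquad
dw_i=-w_i\big(2\mu\,r_i\cdot\varphi_i+(|r_i|^2-E)\,d\mu\big).
$$
Inserting these into the normal equations shows that the Jacobian of the map is $\mathcal A^{-1}\mathcal T$, where
$$
\mathcal T(\varphi)=2\mu\Big(\sum_iw_i(r_i\cdot\varphi_i)^2-\frac{g(\varphi)^2}\Theta\Big)
=\mathcal A(\varphi)-\widetilde H(\varphi)-\frac{2\mu\,g(\varphi)^2}\Theta. \tag{9}
$$
The normal equations give $g(\varphi)=\sum_iw_i(|r_i|^2-E)\,r_i\cdot\varphi_i$, so $\mathcal T\ge0$ by the Cauchy–Schwarz inequality. Moreover, $\mathcal A-\mathcal T\ge\widetilde H>0$. All eigenvalues of $\mathcal A^{-1}\mathcal T$ lie in $[0,1)$, which proves local convergence. ∎

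### 3.3. A deterministic obstruction

The obstruction is governed by the cubic
$$
f(u,T)=T(u+1)-u^3-\tfrac12.
$$

**Lemma 5.** *No continuous function $u:[0,1]\to\mathbb R$ satisfies $|f(u(T),T)|\le1/20$ for all $T$.*

*Proof.* At $T=0$, the inequality gives $u(0)<-1/2$. For $u\le0$ we have $f(u,1)\ge\frac12-\frac2{3\sqrt3}>\frac1{20}$, so $u(1)>0$. Hence there are $T_1<T_2$ with $u(T_1)=-1/2$ and $u(T_2)=0$. But $f(-\frac12,T)=\frac T2-\frac38$ forces $T_1\ge0.65$, and $f(0,T)=T-\frac12$ forces $T_2\le0.55$. ∎

For small $\varepsilon>0$, we relate the variables $T$ and $\tau$ by
$$
\frac2{1+\tau}=1+\varepsilon^2T. \tag{10}
$$
Let $\mathcal I_\varepsilon$ be the interval of values of $\tau$ corresponding to $T\in[-1,2]$. It shrinks to $\{1\}$ as $\varepsilon\to0$.

In the next statement, $G$ describes a local change of the noise density. Its squared norm will determine how unlikely this change is.

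**Proposition 1.** *Let $k\in\{1,2\}$ and $\eta_1>0$. For every sufficiently small $\varepsilon>0$, there are a continuous compactly supported function $\omega$ on $\Omega_k$ and a function $G$ on $\Omega_k\times\mathbb R^s$ with the following properties.*

*(i) $G$ is a finite sum of products of a continuous compactly supported function of $z$ and a derivative of $\gamma_1(y)$ of positive order. Moreover,*
$$
\iint G^2\le\frac{1+\eta_1}{R\Lambda_k}.
$$

*(ii) Put $F(z,y,\tau)=\nabla_y(G(z,\cdot)*\gamma_\tau)(y)$ and $u(Y)=\int\omega Y_1$. If $\tau\in\mathcal I_\varepsilon$ and $Y$ is a bounded $\mathbb R^s$-valued spline on $\Omega_k$ satisfying*
$$
\int B_j(z)\big(Y(z)-F(z,Y(z),\tau)\big)\,dz=0\quad\forall j, \tag{11}
$$
*then $|f(u(Y),T)|\le1/40$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto the square-integrable splines on $\Omega_k$, and let $\|\cdot\|$ denote the $L^2$ norm. The constants in this proof do not depend on $\varepsilon$.

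*Step 1: a nearly optimal potential.* Choose a compactly supported spline $\varphi_0$ with $\|\varphi_0\|=1$ and $\int\varphi_0^4$ close to $\Lambda_k$. Put $a_0=\varphi_0^2$. The operator $\Pi a_0\Pi$ has finite rank, and its largest eigenvalue $\lambda$ is at least $\int\varphi_0^4=\|a_0\|^2$. Thus $\|a_0/\lambda\|^2\le1/\int\varphi_0^4$.

We may make the largest eigenvalue simple. Take a point $z_0$ at which not all the corresponding eigenfunctions vanish, and a narrow continuous bump $a_1\ge0$ of integral one around $z_0$. On the eigenspace, the form $\int a_1\varphi^2$ is close to the nonzero rank-one form $\varphi(z_0)^2$, so its largest eigenvalue is simple. By first-order perturbation theory, adding a small positive multiple of $a_1$ to $a_0$ has the desired effect.

After normalization, we have a continuous compactly supported $a\ge0$ such that
$$
\|a\|^2\le\frac{1+\eta_1/2}{\Lambda_k}
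$$
and the largest eigenvalue of $\Pi a\Pi$ is simple and equal to $1$. Let $\varphi$ be a corresponding unit eigenfunction, and set
$$
\nu=2+\frac s2,\qquad \varrho=\Big(\frac{12\nu}{5\int a\varphi^4}\Big)^{1/2}.
$$
Since $d\ge1$, the function $\varphi$ is continuous. It is also nonconstant, so $\varphi$ and $\varphi^3$ are linearly independent. We can therefore choose a continuous compactly supported $b$ with
$$
\int b\varphi=\nu\varrho,\qquad\int b\varphi^3=0. \tag{12}
$$

*Step 2: definition of $G$.* Put
$$
G(z,y)=\frac{a(z)}R\,\partial_1^2\gamma_1(y)+\varepsilon\,b(z)\big(c_1\partial_1\gamma_1(y)+c_2\partial_1^3\gamma_1(y)\big).
$$
Write $t=1+\tau$, and let $e_1$ be the first coordinate vector. Then $F=aF_0+\varepsilon bF_1$, where
$$
F_0(y)=\frac13\Big(\frac2t\Big)^\nu\Big(2y_1e_1+\Big(1-\frac{y_1^2}t\Big)y\Big)e^{-|y|^2/(2t)},\qquad
F_1=\nabla(c_1\partial_1\gamma_t+c_2\partial_1^3\gamma_t).
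$$
The function $F_1$ is even in $y$, and $F_1(0)$ is parallel to $e_1$. The values $\partial_1^2\gamma_t(0)$ and $\partial_1^4\gamma_t(0)$ are nonzero multiples of $t^{1-\nu}$ and $t^{-\nu}$. Hence we can choose $c_1,c_2$, independent of $t$ and bounded as $\varepsilon\to0$, such that
$$
F_1(0)=\Big(\frac2t\Big)^{\nu-1}\Big(\frac2t-1-\frac{\varepsilon^2}2\Big)e_1
=\big(\varepsilon^2(T-\tfrac12)+O(\varepsilon^4)\big)e_1. \tag{13}
$$
Since $\iint G^2=\|a\|^2/R+O(\varepsilon)$, property (i) holds for small $\varepsilon$.

*Step 3: every solution is small.* Let $Y$ satisfy (11). The function $F$ is bounded and compactly supported in $z$. Inverting the Gram matrix on $\ell^\infty$ shows that $Y\in L^2$, that $Y=\Pi F(\cdot,Y,\tau)$, and that $\|Y\|\le C$. By (2), $\|Y\|_\infty\le C\|Y\|$.

Decompose $Y=\alpha\varphi e_1+U$, with $U\perp\varphi e_1$. Since $\Pi(a\varphi)=\varphi$, we have $\alpha=\int a\varphi Y_1$. Put $D=\operatorname{diag}(1,\frac13,\dots,\frac13)$. The simplicity of the largest eigenvalue gives
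$$
\int a\,Y\cdot DY\le\|Y\|^2-c\|U\|^2.
$$
For bounded $y$,
$$
y\cdot F_0(y)\le(2/t)^\nu(y\cdot Dy)\,e^{-|y|^2/(2t)}\le y\cdot Dy+C\varepsilon^2|y|^2-c|y|^4.
$$
Also, $|F_1(y)|\le C(\varepsilon^2+|y|^2)$ by evenness and (13). The identity $\|Y\|^2=\int Y\cdot F$ therefore implies
$$
\|U\|^2+\int a|Y|^4\le C\big(\varepsilon^2\|Y\|^2+\varepsilon^3\|Y\|+\varepsilon\|Y\|^3\big).
$$
The left side is at least $c\|Y\|^4$, because $\|U\|\le C$ and $\alpha^4\le C\int a|Y|^4$ by Hölder's inequality. It follows that $\|Y\|\le C\varepsilon$.

Consequently, $F(\cdot,Y,\tau)=aDY+O(\varepsilon^3)$ on its compact support. The operator $I-\Pi aD$ is boundedly invertible on the splines orthogonal to $\varphi e_1$. Thus $U=O(\varepsilon^3)$, in $L^2$ and uniformly.

*Step 4: the scalar equation.* On the first coordinate axis,
$$
F_0(y_1e_1)=\Big((1+\nu\varepsilon^2T)y_1-\tfrac5{12}y_1^3+O(\varepsilon^5)\Big)e_1
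\qquad\text{for }y_1=O(\varepsilon).
$$
Take the inner product of $Y=\Pi F$ with $\varphi e_1$. The linear contribution of $U$ vanishes, since $\int a\varphi U_1=0$. The quadratic part of $F_1$ contributes a multiple of $\varepsilon\alpha^2\int b\varphi^3$, up to $O(\varepsilon^5)$, and this multiple vanishes by (12). We obtain
$$
\nu\varepsilon^2T\alpha-\frac5{12}\alpha^3\int a\varphi^4+\varepsilon^3\nu\varrho\,(T-\tfrac12)=O(\varepsilon^5).
$$
Set $\omega=a\varphi/(\varepsilon\varrho)$, so that $u(Y)=\alpha/(\varepsilon\varrho)$. Division by $\nu\varrho\varepsilon^3$ gives $f(u(Y),T)=O(\varepsilon^2)$, which proves (ii). ∎

The conclusion survives when (11) holds only approximately, and only near the support of $G$.

**Lemma 6.** *Fix the objects of Proposition 1 and a number $A_1$. There are an integer $\ell$ and a number $\delta_1>0$ with the following property. Suppose that $\tau\in\mathcal I_\varepsilon$, that the coefficients of $Y$ are bounded by $A_1$, and that the integral in (11) has modulus at most $\delta_1$ for every $B_j$ supported in $[-\ell,\ell]^2$. Then $|f(u(Y),T)|\le1/30$.*

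*Proof.* Otherwise there are counterexamples with $\ell\to\infty$ and $\delta_1\to0$. Along a subsequence, $\tau$ and each coefficient of $Y$ converge. Each equation in (11), and the functional $u$, involve only finitely many coefficients. The limit is therefore a bounded solution of (11) with $|f(u(Y),T)|\ge1/30$. This contradicts Proposition 1. ∎

### 3.4. The obstruction occurs in the data

*Proof of Theorem 1(b).* Choose $k\in\{1,2\}$ with $\Gamma=k\Lambda_k$, and put $h_0^2=(1-\eta/2)h_*^2$. Apply Proposition 1 with $\eta_1=\eta/2$. Fix $\varepsilon$ so small that
$$
sh_0^2\tau\in[(1-\eta)E_*,\,2E_*]\qquad\text{for all }\tau\in\mathcal I_\varepsilon.
$$
Let $A_1$ bound the coefficients of $X/h_0$ for $X\in\mathfrak B$. Take $\ell$ and $\delta_1$ from Lemma 6, and enlarge $\ell$ so that $[-\ell,\ell]^2$ contains the spatial supports of $G$ and $\omega$.

A *window* is an integer translate of $[-\ell,\ell]^2\cap\Omega_k$ placed in $\Omega$ as follows. If $k=2$, it has distance at least $d+1$ from the boundary. If $k=1$, it rests on the lower side and has distance at least $d+1$ from the other sides. There are at least $cL^k$ disjoint windows. On each of them, the B-splines of $\Omega$ agree with the translated B-splines of $\Omega_k$. We translate $G$, $F$ and $\omega$ accordingly.

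Call a window *blocking* if, for all $X\in\mathfrak B$, all $\tau\in\mathcal I_\varepsilon$ and all $B_j$ supported in it,
$$
\Big|\frac1{Nh_0}\sum_iB_j(z_i)\psi_h(r_i)-\int B_j\big(Y-F(\cdot,Y,\tau)\big)\Big|\le\delta_1,
\qquad Y=\frac X{h_0},\quad h=h_0\sqrt\tau. \tag{14}
$$
This event depends only on the errors inside the window.

*Step 1: a law under which the window is blocking.* Under a new law $\mathbb Q$, let the errors in the window be independent, with density
$$
p_z(x)=p(x)+\beta h_0^2\,G(z,x/h_0)
$$
at the site $z$. The added term has integral zero. Since $G(z,\cdot)$ is a polynomial times $\gamma_1$, and $p$ is bounded below by a multiple of a fixed Gaussian, $p_z/p=1+O(h_0^2)$ uniformly. So $p_z$ is a density bounded by $2p_0$ for large $L$.

For $h=h_0\sqrt\tau$,
$$
\mathbb E_{\mathbb Q}\,\psi_h(h_0y-\xi)=-\frac{\nabla(p_z*\gamma_{h^2})(h_0y)}{\beta(h)}
=\bar\psi_h(h_0y)-\frac{\beta h_0}{\beta(h)}F(z,y,\tau).
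$$
By (5), this is $h_0(y-F(z,y,\tau)+o(1))$, uniformly for bounded $y$. The mean of the normalized sum in (14) is thus a Riemann sum for the integral, up to $o(1)$, and it converges uniformly in $X$ and $\tau$.

The deviation from the mean is bounded by a constant times a fixed number of terms $Z_g$, with $g$ a first derivative of $\gamma_1$. These tend to zero uniformly in probability, by Lemma 1, because $Nh_0^{s+4}\to\infty$. Hence $\mathbb Q(\text{blocking})\to1$.

*Step 2: the probability under the original law.* Since $p_z/p\to1$ uniformly, the Kullback–Leibler divergence of $p_z$ from $p$ is $(\frac12+o(1))\int(p_z-p)^2/p$. Summing over the sites of the window gives
$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=(1+o(1))\frac{\beta^2Nh_0^{s+4}}{2p_0}\iint G^2
\le(1+o(1))\Big(1+\frac\eta2\Big)\Big(1-\frac\eta2\Big)^{(s+4)/2}k\log L.
$$
Here we used Proposition 1(i), formula (3) and $\Gamma=k\Lambda_k$. The product of the two factors involving $\eta$ is smaller than one.

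For any event $\mathcal F$, the data-processing inequality gives
$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge\mathbb Q(\mathcal F)\log\frac1{\mathbb P(\mathcal F)}-\log2.
$$
Therefore $\mathbb P(\text{blocking})\ge L^{-k+c'}$ for some $c'>0$ and all large $L$. Disjoint windows are independent. The probability that none is blocking is at most $(1-L^{-k+c'})^{cL^k}$, which tends to zero.

*Step 3: a blocking window excludes every branch.* Suppose that a blocking window exists, that the event of Lemma 2 holds, and that there is a branch on $[(1-\eta)E_*,E_{\rm uw}]$.

For $T\in[0,1]$, let $\tau(T)$ be given by (10). Let $(X_T,h_T)$ be the point of the branch with $E=sh_0^2\tau(T)$. By Lemma 3(iii), $X_T\in\mathfrak B$ and
$$
h_T^2/h_0^2=\tau(T)+o(1)
$$
uniformly in $T$. In particular, this ratio lies in $\mathcal I_\varepsilon$ for large $L$.

By (4), the sum in (14) vanishes. We may therefore apply Lemma 6 to $X_T/h_0$, retaining only the B-splines that do not vanish on the window. The function $\tilde u(T)=u(X_T/h_0)$ is continuous and uniformly bounded, so
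$$
|f(\tilde u(T),T)|\le\tfrac1{30}+o(1)\le\tfrac1{20},\qquad 0\le T\le1.
$$
This contradicts Lemma 5. ∎

## 4. Illustrative examples

Let $r_{\max}$ be the supremum of the reduction factors $E_{\rm uw}/E$ reached by branches. Lemma 3(i) and the law of large numbers give $E_{\rm uw}\to s\sum_l\pi_l\sigma_l^2$ in probability. By Theorem 1,
$$
r_{\max}=(1+o_{\mathbb P}(1))\,h_*^{-2}\sum_l\pi_l\sigma_l^2.
$$

### 4.1. Gaussian noise

For $p=\gamma_{\sigma^2}$, we have $2v=3\cdot2^{-1-s/2}\sigma^{s+4}$. Therefore
$$
r_{\max}=(1+o_{\mathbb P}(1))\Big(\frac{2^{1+s/2}}{3\Gamma}\,\frac N{\log L}\Big)^{2/(s+4)}.
$$
The exponent is $2/5$ for spline functions and $2/7$ for surfaces in $\mathbb R^3$. Thus the dimension of the data, which plays no role in the local theory, changes the range of the continuation. The degree enters only through $\Gamma$.

### 4.2. Noise with outliers

Let $p=(1-\theta)\gamma_{\sigma^2}+\theta\gamma_{\Sigma^2}$, with $0<\theta<1$. Then
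$$
\frac{p_0}{\beta^2}=(2\pi)^{s/2}\,\frac{(1-\theta)\sigma^{-s}+\theta\Sigma^{-s}}{\big((1-\theta)\sigma^{-s-2}+\theta\Sigma^{-s-2}\big)^2}.
$$
Theorem 1 applies for each fixed $\Sigma$. As $\Sigma\to\infty$, the value of $E_*$ tends to its value for clean noise multiplied by $(1-\theta)^{-2/(s+4)}$, whereas the limit of $E_{\rm uw}$ grows like $s\theta\Sigma^2$. In this model, gross outliers permit large reduction factors because they inflate the initial error. The final error is set by the clean noise and the sampling density.

### 4.3. Speed of the iteration near the threshold

In the experiment of [1, Section 4.1], the spectral radius $\rho$ of the iteration stays below $0.12$. In our setting it approaches one. With probability tending to one,
$$
cE_*\le1-\rho\le CE_*\qquad\text{for }(1+\eta)E_*\le E\le2E_*.
$$
Indeed, (6) with $g=\gamma_1$ and the identity $\kappa(h)=(2\pi h^2)^{s/2}h^2\beta(h)$ give
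$$
\frac{\widetilde H(\varphi)}{\mathcal A(\varphi)}=(1+o(1))\,\frac{\beta h^2}{p_0}\,\frac{H(\varphi)}{\int|\varphi|^2}.
$$
The last quotient lies between two positive constants, by Lemma 4 and (8). By (9), $1-\rho$ is the minimum of $(\widetilde H+2\mu g^2/\Theta)/\mathcal A$. Dropping the second term gives the lower bound. Testing with a nonzero $\varphi$ such that $g(\varphi)=0$ gives the upper bound.

## 5. Conclusions

For uniform tensor-product splines of positive degree, densely sampled with Gaussian-mixture noise, the largest $\delta$ in the local theorem of [1] is $E_{\rm uw}-(1+o_{\mathbb P}(1))E_*$, with $E_*$ given by (3). Above the threshold, the branch is unique and the Gauss–Seidel iteration converges locally. Below it, a single noise pattern occupying a bounded number of cells excludes every continuous branch. System (1) may still have solutions there, but reaching them requires a jump or a temporary increase of $E$.

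The result is asymptotic and assumes that the noiseless data belong to the spline space. The constant $\Gamma$ is given by a variational formula, which we have not evaluated in closed form. It also remains open what happens when $N$ stays bounded as $L$ grows, a case in which the confinement argument of Lemma 3 no longer applies.
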